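\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs,algorithm}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ph}{\bm\varphi}
\newcommand{\te}{\bm\theta}
\newcommand{\hte}{\hat{\bm\theta}}
\newcommand{\bte}{\bar{\bm\theta}}
\newcommand{\HT}{\hat{\bm\Theta}}
\newcommand{\TT}{\widetilde{\bm\Theta}}
\newcommand{\vt}{\bm\vartheta}
\newcommand{\F}{\mathscr F}
\newcommand{\ep}{\varepsilon}
\newcommand{\cone}{\mathcal K_\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Stability of the Distributed SG Tracker for All Bounded Causal References Requires a Common Positive Real Noise Model}
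\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the distributed stochastic gradient (SG) algorithm inside a feedback loop. Agents on a connected undirected graph control copies of one unknown coprime, minimum-phase ARMAX plant with unit delay. The innovations are bounded and i.i.d., and each agent has its own noise polynomial. For small step sizes, we prove that the network is stable for all initial estimates and all bounded causal references if and only if the noise polynomials coincide and have nonnegative real part on the unit circle. Necessity does not require a small step size. When the condition fails, there is an open set of large initial estimates from which bounded references, generated by feedback, make an average output power exceed $\exp(c\sqrt{\log k})$ infinitely often with high probability. For one agent this is a converse to the stability theorem of Goodwin, Ramadge and Caines. For several agents it shows that cooperation can destabilize loops that are stable and optimal in isolation, however little their noise polynomials differ. A projection of the consensus term removes this second cause of instability.
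\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecursive} estimation is the basis of adaptive control. Since the self-tuning regulator of \AA str\"om and Wittenmark \cite{AW}, a central task has been to understand estimators whose data are produced by a controller built from their own output. The same task arises in networks, where agents with a common unknown parameter exchange estimates while operating their own plants.

Feedback signals are in general neither independent nor stationary, and distributed estimation theory has been developed with this in mind. Xie, Zhang and Guo in \cite{XZG} analyzed a distributed least squares algorithm without these assumptions. Gan and Liu in \cite{GL} introduced a distributed SG algorithm and proved its consistency under a cooperative excitation condition. For one sensor, Yao and Zhang in \cite{YZ} recently weakened the excitation that the SG algorithm needs. These results impose conditions on the regressors, and do not say whether a loop closed around the estimator is stable. Chen et al.\ in \cite{CWHS} obtained closed-loop results for deterministic continuous-time systems. For the distributed SG algorithm, Gan and Liu left open both the case of correlated noise and the combination with control.

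Even for one agent, the role of correlated noise is only partly understood. Goodwin, Ramadge and Caines in \cite{GRC} proved that the SG tracker is stable and optimal under a strict positive real condition on the noise polynomial; see also \cite{BKW,KP,CG}. Ljung in \cite{Ljung} showed that, without positivity, the desired parameter can be an unstable equilibrium of the averaged dynamics (cf.\ also \cite{KRP}). This obstructs convergence of the estimate, but it does not make the signals diverge. Indeed, Praly in \cite{Praly} and Praly, Lin and Kumar in \cite{PLK} obtained stability without positivity, for modified algorithms that confine the estimate to a known compact set. Drift and bursting have been exhibited under specially chosen disturbances, unmodeled dynamics or poor excitation \cite{Egardt,Rohrs,Anderson,XL}. To our knowledge, it has not been decided whether the unmodified tracker needs positivity for stability when the model orders are correct and the innovations are i.i.d.

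We answer this question, and its network version, for coprime minimum-phase ARMAX plants with unit delay and bounded i.i.d.\ innovations. Stability is required for all initial estimates and all bounded references that may depend on the past, as references supplied by an outer loop do. The contributions are the following.

($i$) For small step sizes, the distributed SG tracker is stable if and only if all agents have the same noise polynomial $C$ and $\re C\geq0$ on the unit circle. Necessity holds for every plant in the class and every admissible step size. Sufficiency includes the boundary case in which $\re C$ has zeros.

($ii$) If the condition fails, suitable feedback-generated references and large initial estimates produce bursts in which the average output power exceeds $\exp(c\sqrt{\log k})$. The controller coefficients stay bounded, so no division by a small estimate is involved. For one agent with step size at most one and bounded controller coefficients, no faster order of growth is possible.

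($iii$) Any difference between two noise polynomials is enough for instability, even if both are strictly positive real. If the consensus term is projected so that it acts only on the plant parameters, then positivity of each polynomial suffices at small step sizes.

The sufficiency proof starts from the stochastic Lyapunov argument of \cite{GRC}. The necessity proof uses averaging in the spirit of \cite{Ljung}, but regards the references as controls for the averaged dynamics. A coprimeness argument shows that they can turn a large estimate in every direction. They can also lengthen it when the common positive real condition fails. An estimate of length $R$ is then placed slightly outside the stability region, and it returns only after the signal energy has grown by a factor $e^{cR}$.

Section \ref{s2} describes the closed loop. Sufficiency is proved in Section \ref{s3} and necessity in Section \ref{s4}. Section \ref{s5} treats the growth rate, Section \ref{s6} gives two examples, and Section \ref{s7} concludes.

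\section{Problem Formulation}\label{s2}

\subsection{Some Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $z$ for the backward shift. A polynomial is \emph{stable} if it has no zeros in $|z|\leq1$. The letters $K$ and $c$ denote positive constants that may change from line to line.

The $n\geq1$ agents communicate over an undirected graph. Its weight matrix $\mathcal A=(a_{ij})$ is symmetric and stochastic, and is positive on the diagonal and on the edges. The Laplacian $\bm L=\bm I_n-\mathcal A$ satisfies $0\leq\bm L\leq2\bm I_n$. Two standard tools will be used.

\begin{lemma}\label{tools}
(i) \cite{RS} Let $V_k,U_k,\beta_k\geq0$ be adapted, with $E(V_{k+1}|\F_k)\leq V_k-U_k+\beta_k$ and $\sum\beta_k<\infty$ a.s. Then $V_k$ converges and $\sum U_k<\infty$ a.s.

(ii) \cite{McD} If a function $f$ of $N$ independent variables changes by at most $K$ when one variable is changed, then $P(|f-Ef|\geq x)\leq2\exp(-2x^2/(NK^2))$.
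\end{lemma}

\subsection{Distributed SG Tracker}

Agent $i$ controls the plant
\begin{equation}\label{plant}
A(z)y^i_{k+1}=B(z)u^i_k+C_i(z)w^i_{k+1},\qquad k\geq0,
\end{equation}
with zero initial conditions, where
\[
A(z)=1+\sum_{j=1}^pa_jz^j,\qquad B(z)=\sum_{j=1}^qb_jz^{j-1},\qquad C_i(z)=1+\sum_{j=1}^lc^i_jz^j.
\]
Here $1\leq l\leq p$, and $a_p$ and $c^i_l$ may vanish. The output is to follow a reference $y^{i*}_k$, with $y^{i*}_k=0$ for $k\leq0$. Put $m=p+q+l$ and $c^i_j=0$ for $j>l$. As in \cite{GRC}, define
\begin{align*}
\ph^i_k&=(y^i_k,\dots,y^i_{k-p+1},\ u^i_k,\dots,u^i_{k-q+1},\ -y^{i*}_k,\dots,-y^{i*}_{k-l+1})^T,\\
\te^i&=(c^i_1-a_1,\dots,c^i_p-a_p,\ b_1,\dots,b_q,\ c^i_1,\dots,c^i_l)^T.
\end{align*}
Let $\te^0$ be the same vector with all $c^i_j$ replaced by zero. Algorithm \ref{alg} joins the estimator of \cite{GL} to the certainty equivalence control law. For $n=1$ it is the tracker of \cite{GRC}.

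\begin{algorithm}[ht]
\caption{Distributed SG Tracker}\label{alg}
Starting from a deterministic estimate $\hte^i_0$, agent $i$ does the following at time $k$.

Step 1. Apply the input $u^i_k$ that solves
\begin{equation}\label{control}
(\hte^i_k)^T\ph^i_k=y^{i*}_{k+1}.
\end{equation}
Step 2. Put $r^i_k=1+\sum_{j=0}^k\|\ph^i_j\|^2$ and $h^i_k=\|\ph^i_k\|^2/r^i_k$. By $Q$ rounds of local averaging, obtain $x^i_k(Q)=\sum_j(\mathcal A^Q)_{ij}h^j_k$.

Step 3. With $e^i_{k+1}=y^i_{k+1}-(\hte^i_k)^T\ph^i_k$ and $\bm z^i_k=x^i_k(Q)\sum_ja_{ij}(\hte^i_k-\hte^j_k)$, set
\begin{equation}\label{update}
\hte^i_{k+1}=\hte^i_k+\mu\frac{\ph^i_k}{r^i_k}e^i_{k+1}-\mu\nu\sum_ja_{ij}(\bm z^i_k-\bm z^j_k).
\end{equation}
\end{algorithm}

Let $\HT_k=\col(\hte^i_k)$, $\bm g^i_k=\ph^i_ke^i_{k+1}/r^i_k$, $\bm g_k=\col(\bm g^i_k)$ and $\bm X_k(Q)=\operatorname{diag}(x^i_k(Q))$. Then
\begin{equation}\label{matrix}
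\HT_{k+1}=(\bm I-\bm M_k)\HT_k+\mu\bm g_k,\qquad \bm M_k=\mu\nu\,(\bm L\bm X_k(Q)\bm L)\otimes\bm I_m.
\end{equation}
We denote the mean estimate by $\bte_k=\frac1n\sum_i\hte^i_k$ and the disagreement by $\bm\delta_k=\col(\hte^i_k-\bte_k)$. We set $r^i_k=1$ for $k<0$. The following assumptions are in force throughout.

\begin{assumption}\label{a1}
The graph is connected and $Q$ is at least its diameter. The step sizes satisfy $\mu,\nu>0$ and $4\mu\nu\leq1$.
\end{assumption}

\begin{assumption}\label{a2}
The polynomials $B,C_1,\dots,C_n$ are stable, $b_q\neq0$, and $A$ and $B$ are coprime.
\end{assumption}

\begin{assumption}\label{a3}
The vectors $(w^1_k,\dots,w^n_k)$, $k\geq1$, are i.i.d.\ and bounded. Their components have mean zero and variances $\sigma_i^2>0$.
\end{assumption}

Let $\F_k$ be generated by the noise up to time $k$. References are \emph{admissible} if they are bounded by a constant and each $y^{i*}_{k+1}$ is $\F_k$-measurable. The tracker is \emph{globally stable} if, for all initial estimates and all admissible references,
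\begin{equation}\label{stable}
\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\big[(y^i_j)^2+(u^i_j)^2\big]<\infty\quad\text{a.s.},\qquad i=1,\dots,n.
\end{equation}
Put $\zeta^i_k=y^i_k-y^{i*}_k-w^i_k$. Agent $i$ is \emph{optimal} if $\frac1k\sum_{j\leq k}(\zeta^i_j)^2\to0$ a.s.

\begin{remark}\label{zero}
Equation \eqref{control} determines $u^i_k$ when the $(p+1)$th entry $\hat b^i_k$ of $\hte^i_k$ is nonzero. If $\hat b^i_k=0$ we put $u^i_k=0$, and we exclude such paths from the statements of stability and optimality. They form a null set if $n=1$, $\hat b^1_0\neq0$ and the noise has no atoms (cf.\ \cite{MC}). On the unstable paths constructed below, $\hat b^i_k$ is bounded away from zero.
\end{remark}

The variable $\zeta^i_{k+1}$ is $\F_k$-measurable, and $e^i_{k+1}=\zeta^i_{k+1}+w^i_{k+1}$. From \eqref{plant} and \eqref{control},
\begin{gather}
C_i(z)\zeta^i_{k+1}=(\te^i-\hte^i_k)^T\ph^i_k,\label{err}\\
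(\te^0)^T\ph^i_k=y^i_{k+1}-C_i(z)w^i_{k+1},\qquad(\te^i-\te^0)^T\ph^i_k=(C_i(z)-1)e^i_{k+1}.\label{err0}
\end{gather}

\begin{lemma}\label{basic}
(i) We have $0\leq\bm M_k\leq\bm I$ and $\|\bm M_k\|\leq h_k\triangleq\sum_ih^i_k$. The matrix $\bm M_k$ annihilates the consensus vectors $\col(\vt,\dots,\vt)$. There is $c_0\in(0,1/n]$ such that $\|(\bm I-\bm M_k)\bm\delta\|\leq(1-c_0h_k)\|\bm\delta\|$ for all $\bm\delta$ orthogonal to them.

(ii) For admissible references there are $K$ and $\lambda\in(0,1)$ such that, for $0\leq s\leq k$,
\[
\|\ph^i_k\|^2\leq K\lambda^{k-s}\|\ph^i_s\|^2+K\sum_{j=s}^k\lambda^{k-j}\big(1+(\zeta^i_{j+1})^2\big),\qquad r^i_k\leq K\sum_{j=0}^k\big(1+(y^i_{j+1})^2\big).
\]

(iii) There is $c>0$, depending only on the noise law, such that $P(\sum_{j=s}^{s+N-1}\|\ph^i_j\|^2<cN)\leq e^{-cN}$ for all $s,N\geq1$. In particular, $\inf_{k\geq1}r^i_k/k>0$ a.s.
\end{lemma}

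\pf All entries of $\mathcal A^Q$ are positive, so $ch_k\leq x^i_k(Q)\leq\min(1,h_k)$. Part (i) follows from $\|\bm L\|\leq2$, $4\mu\nu\leq1$ and connectedness. For (ii), solve \eqref{plant} for the input and use the stability of $B$. For (iii), choose $c$ with $\sup_xE\exp(-(x+w^i_1)^2)\leq e^{-2c}$. Since $y^i_j-w^i_j$ is $\F_{j-1}$-measurable, $E\exp(-\sum_{j=s}^{s+N-1}(y^i_j)^2)\leq e^{-2cN}$. Now apply Markov's inequality. \epf

The condition studied in this paper is the following.

\medskip
\noindent\textbf{Common Positive Real (CPR) Condition:} $C_1=\dots=C_n$, and $\re C_1(e^{\mathrm i\omega})\geq0$ for all real $\omega$.

\section{Stability of the Distributed SG Tracker}\label{s3}

We treat Algorithm \ref{alg} together with a variant. Let $\bm\Pi_0$ be the orthogonal projector whose kernel is $\{\col(\bm c,\bm0_{p+q-l},\bm c):\bm c\in\mathbb R^l\}$. This kernel is known in advance and contains every $\te^i-\te^0$. The \emph{projected tracker} is obtained by multiplying the last term of \eqref{update} by $\bm\Pi_0$, that is, by replacing $\bm I_m$ with $\bm\Pi_0$ in \eqref{matrix}.

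Two lemmas are needed because $\re C_i$ may have zeros. We omit the agent index in both.

\begin{lemma}\label{storage}
Let $\re C\geq0$ on the unit circle. Let $D(z)=\sum_{j=0}^lD_jz^j$ be its Fej\'er--Riesz factor, so that $|D|^2=\re C$ on the circle and $D$ has no zeros in $|z|<1$. There is a quadratic form $S\geq0$ such that, for every real sequence $\zeta_k$ and $S_k=S(\zeta_k,\dots,\zeta_{k-l+1})$,
\begin{gather}
\zeta_{k+1}\,C(z)\zeta_{k+1}=S_{k+1}-S_k+(D(z)\zeta_{k+1})^2,\label{st1}\\
D_0^2\zeta_{k+1}^2\leq2(D(z)\zeta_{k+1})^2+2S_k.\label{st2}
\end{gather}
\end{lemma}

\pf Consider the form $\zeta_{k+1}C(z)\zeta_{k+1}-(D(z)\zeta_{k+1})^2$. Since $|D|^2=\re C$, the coefficients of the products with any fixed time lag add up to zero. The form therefore telescopes, which gives \eqref{st1} for some quadratic form $S$. Continue the sequence by zeros after time $k$ and sum \eqref{st1} from $k$ onward. This expresses $S_k$ as a sum of squares, the first of which is $(\sum_{j\geq1}D_j\zeta_{k+1-j})^2$. Both $S\geq0$ and \eqref{st2} follow. \epf

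\begin{lemma}\label{growth}
Consider a path on which $r_k/r_{k-1}$ is bounded. There is $\eta_0>0$, depending on the path, with the following property. If, for some $K$ and some numbers $\beta_t\geq0$,
\[
\sum_{k=s}^t\frac{\zeta_{k+1}^2}{r_k}\leq K\sum_{k=s}^t\frac1{r_k}+\eta_0\log\frac ts+\beta_t\qquad\text{for all }1\leq s\leq t,
\]
then $\log(r_t/t)\leq K'(1+\beta_t)$ for some $K'$ and all $t\geq1$.
\end{lemma}

\pf We have $\log(r_k/r_{k-1})\leq(r_k/r_{k-1})\|\ph_k\|^2/r_k$. By Lemma \ref{basic}(ii) and the monotonicity of $r_k$, there is $K_1$ with
\[
\log\frac{r_t}{r_{s-1}}\leq K_1+K_1\sum_{k=s}^t\frac{1+\zeta_{k+1}^2}{r_k}.
\]
Take $\eta_0=1/(2K_1)$ and $M=\max\{r_0,2K_1(1+K)\}$. Suppose that $r_t>Mt$, and let $s\geq1$ be minimal such that $r_k>Mk$ on $[s,t]$. Then $r_{s-1}\leq Ms$ and $\sum_{k=s}^t1/r_k\leq(1+\log(t/s))/M$. Hence $\log(r_t/(Ms))\leq K_1+1+\log(t/s)+K_1\beta_t$, as required. \epf

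\begin{theorem}\label{suff}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that $\re C_i\geq0$ on the unit circle for every $i$, and that
\begin{equation}\label{mu}
\mu\leq\frac14\min_i\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\re C_i(e^{\mathrm i\omega})\,d\omega\Big).
\end{equation}
Then the projected tracker is globally stable. If the CPR condition holds, so is Algorithm \ref{alg}. In both cases, agent $i$ is optimal if $\re C_i>0$ on the whole circle.
\end{theorem}

The right side of \eqref{mu} equals $\frac14\min_iD_i(0)^2>0$, where $D_i$ is the factor of $\re C_i$. The proof is given in Appendix \ref{appA}.

\section{Necessity of the Common Positive Real Condition}\label{s4}

The construction takes place near one direction $\bm d$ in the parameter space. We first choose $\bm d$. We then determine how the references can move an estimate near this direction, and what happens when a reference is switched off.

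Split $\bm\ell\in\mathbb R^m$ into blocks $(\alpha_j),(\beta_j),(\gamma_j)$ of lengths $p,q,l$. Put $\alpha=\sum\alpha_jz^j$, $\beta=\sum\beta_jz^{j-1}$, $\gamma=\sum\gamma_jz^j$, and
\[
P_{\bm\ell}=\alpha B+\beta A,\qquad H_{\bm\ell}=P_{\bm\ell}-\gamma B,\qquad W^i_{\bm\ell}=\gamma B-\beta C_i.
\]
By \eqref{plant} and $y^{i*}=y^i-w^i-\zeta^i$,
\begin{align}
B(z)\,\bm\ell^T\ph^i_k&=P_{\bm\ell}\,y^i_{k+1}-\gamma B\,y^{i*}_{k+1}-\beta C_i\,w^i_{k+1}\label{id1}\\
&=H_{\bm\ell}\,y^i_{k+1}+W^i_{\bm\ell}\,w^i_{k+1}+\gamma B\,\zeta^i_{k+1}.\label{id2}
\end{align}

\begin{lemma}\label{dir}
Each linear map $\bm\ell\mapsto(H_{\bm\ell},W^i_{\bm\ell})$ is injective. Moreover, there is a unit vector $\bm d$ such that

(i) $P_{\bm d}=(1-z)P_1$ with $P_1$ stable, $\kappa\triangleq B(1)/P_1(1)>0$, and $d_{p+1}/b_1>0$;

(ii) $H_{\bm d}$ is stable, has degree $p+q-1$, and is coprime to every $W^i_{\bm d}$.
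\end{lemma}

\pf If $\alpha B+\beta A=0$, then $B$ divides $\beta$. Since $\deg B=q-1$ and $\beta(0)=0$, we get $\beta=0$ and $\alpha=0$. Thus $(\alpha,\beta)\mapsto\alpha B+\beta A$ is a bijection onto the polynomials of degree at most $p+q-1$. In particular, $H_{\bm\ell}=0$ gives $\beta=0$ and $\alpha=\gamma$, and then $W^i_{\bm\ell}=0$ gives $\bm\ell=0$.

Choose $P_1$ of degree exactly $p+q-2$, coprime to $B$, with coefficients close to those of $B$. Solve $\alpha B+\beta A=(1-z)P_1$. For $P_1=B$ the solution is $\alpha=1-z-A$ and $\beta=B$. Hence $\beta$ is close to $B$, so (i) holds and $\beta(1)\neq0$.

Take $\gamma=-sz$ with $s$ close to $1$. Then $H=(1-z)P_1+szB$ is close to $B$, and so it is stable. It has degree $p+q-1$ for all but at most one $s$. A common zero of $H$ and $W^i$ is a zero of $H+W^i=(1-z)P_1-\beta C_i$. This polynomial does not depend on $s$ and is nonzero at $z=1$. For each of its finitely many zeros $x$ with $|x|>1$, the equation $H(x)=0$ holds for at most one $s$, because $P_1$ and $B$ are coprime. Thus (ii) holds for all but finitely many $s$ near $1$. Scaling the resulting vector to unit length preserves (i) and (ii). \epf

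Let $\bm\Pi=\bm I_m-\bm d\bm d^T$. For small $\ep>0$ define the truncated cone
\[
\cone=\{\rho(\bm d+\bm\xi):\ \bm\xi\perp\bm d,\ \|\bm\xi\|\leq\ep,\ \rho\geq1/\ep\}.
\]
We use $(\bm\xi,1/\rho)$ as coordinates on $\cone$. In this section, the constants in $O(\cdot)$ do not depend on $\ep$. Omitting the agent index, put
\[
\bm Z_k=(y_k,\dots,y_{k-p+1},u_{k-1},\dots,u_{k-q+1})^T,\qquad\bm\omega_k=(w_{k+1},\dots,w_{k+1-l},\zeta_{k+1},\dots,\zeta_{k+1-l})^T.
\]

\begin{lemma}\label{hold}
Let $\ep$ be small and $\hte^i_k\in\cone$. Then $\zeta^i_{k+1}$ can be given any prescribed $\F_k$-measurable value by an $\F_k$-measurable choice of $y^{i*}_{k+1}$. When this is done,
\begin{equation}\label{held}
\bm Z_{k+1}=\bm F\bm Z_k+\bm G\bm\omega_k,\qquad\ph_k=\bm F'\bm Z_k+\bm G'\bm\omega_k.
\end{equation}
The four matrices depend on the coordinates of $\hte^i_k$, and are smooth in a neighborhood of $(\bm\xi,1/\rho)=(0,0)$. There is a fixed norm in which $\bm F$ is a uniform contraction on this neighborhood.
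\end{lemma}

\pf Dividing \eqref{err} by $-\rho$ gives
\begin{equation}\label{held2}
(\bm d+\bm\xi-\te^i/\rho)^T\ph_k=-C_i(z)\zeta_{k+1}/\rho.
\end{equation}
Insert the prescribed value of $\zeta_{k+1}$. Since $d_{p+1}\neq0$, this equation determines $u_k$. Set $y^*_{k+1}=\hte_k^T\ph_k$ for this $u_k$. As $\hat b_k\neq0$, the control law \eqref{control} returns the same input. By \eqref{err}, the prescribed value is attained.

Substituting $y^*=y-w-\zeta$ in \eqref{held2} and using \eqref{plant} gives \eqref{held}. At $(0,0)$ the homogeneous equations are $Ay_{k+1}-Bu_k=0$ and $(\alpha-\gamma)y_{k+1}+\beta u_k=0$, with the polynomials of $\bm d$. Hence $\det(\bm I-z\bm F)=H_{\bm d}(z)/H_{\bm d}(0)$, and $\bm F$ has spectral radius less than one. The last claim follows by continuity. \epf

Thus, while the estimate stays in $\cone$, bounded prescribed values produce bounded signals and a bounded reference. We shall prescribe
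\begin{equation}\label{filter}
\zeta^i_{k+1}=\sum_{j=1}^J\psi_jw^i_{k+1-j},\qquad\bm\psi\in\mathbb R^J.
\end{equation}
Freeze the estimate at $\vt\in\cone$, and take the stationary solution of \eqref{held} and \eqref{filter}. Define
\[
\bm f_i(\vt,\bm\psi)=E[\ph_ke_{k+1}]=E[\ph_k\zeta_{k+1}],\qquad
\mathcal E_i(\bm\psi)=\frac{\sigma_i^2}{2\pi}\int_{-\pi}^{\pi}\re C_i(e^{\mathrm i\omega})\Big|\sum_j\psi_je^{\mathrm ij\omega}\Big|^2d\omega.
\]
Since $\mathcal E_i=E[\zeta_{k+1}C_i(z)\zeta_{k+1}]$, equation \eqref{held2} yields
\begin{equation}\label{radial}
\vt^T\bm f_i=(\te^i)^T\bm f_i-\mathcal E_i,\qquad|\bm d^T\bm f_i|\leq K\ep\big(\|\bm\Pi\bm f_i\|+|\mathcal E_i|\big).
\end{equation}
The next lemma is the key step. Its weights $\pi^i$ will compensate for unequal signal energies.

\begin{lemma}\label{vel}
Suppose that the CPR condition fails. There are $J$ and $c_*,K_*>0$ such that the following holds for all small $\ep,\tau>0$, all $\vt^1,\dots,\vt^n\in\cone$ and all $\pi^1,\dots,\pi^n\in(0,1]$. Filters with $\|\bm\psi^i\|\leq1$ can be chosen measurably so that the vectors $\bm p^i=\bm f_i(\vt^i,\bm\psi^i)/\pi^i$ satisfy
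\[
\|\bm p^i\|+|(\vt^i)^T\bm p^i|\leq K_*\tau,
\]
together with whichever of the following properties is desired.

(T) Turning: $\bm\Pi\bm p^i=\tau\bm\chi$ for all $i$, where $\bm\chi\perp\bm d$ is a given unit vector.

(L) Lengthening: $\sum_i\bm\Pi\bm p^i=0$ and $\sum_i(\vt^i)^T\bm p^i\geq c_*\tau$.
\end{lemma}

\pf The function $\bm f_i$ is smooth in $(\bm\xi,1/\rho,\bm\psi)$ and vanishes at $\bm\psi=0$. Let $\ph^\circ_k$ be the stationary regressor at the origin of these variables, so that $\bm d^T\ph^\circ_k=0$. Then
\begin{equation}\label{lin}
\bm\Pi\bm f_i=\bm T_i\bm\psi+O(\ep\|\bm\psi\|+\|\bm\psi\|^2),\qquad\bm T_i\bm\psi=\sum_{j=1}^J\psi_jE[\ph^\circ_kw^i_{k+1-j}].
\end{equation}

We claim that $\bm T_i$ maps onto $\bm d^\perp$ for large $J$. Let $\bm\ell\perp\bm d$ be orthogonal to $E[\ph^\circ_kw^i_{k+1-j}]$ for all $j\geq1$. Since $\ph^\circ_k$ is linear in $w^i_k,w^i_{k-1},\dots$, we have $\bm\ell^T\ph^\circ_k=0$. Applying \eqref{id2} to $\bm\ell$ and to $\bm d$ gives $H_{\bm\ell}W^i_{\bm d}=H_{\bm d}W^i_{\bm\ell}$. By Lemma \ref{dir}(ii), $(H_{\bm\ell},W^i_{\bm\ell})$ is a scalar multiple of $(H_{\bm d},W^i_{\bm d})$. Hence $\bm\ell$ is a multiple of $\bm d$, so $\bm\ell=0$. This proves the claim.

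Let $\bm T_i^+$ be a right inverse of $\bm T_i$. Apply the implicit function theorem to filters $\bm\psi=\bm T_i^+\bm x$ with $\bm x\perp\bm d$. It gives, for every small $\bm f\perp\bm d$, a filter with
\begin{equation}\label{ift}
\bm\Pi\bm f_i=\bm f,\qquad\bm\psi=O(\|\bm f\|),\qquad\mathcal E_i=O(\|\bm f\|^2).
\end{equation}
Taking $\bm f=\pi^i\tau\bm\chi$ and using \eqref{radial} proves (T). For (L) there are two cases. Agents that are not mentioned use $\bm\psi=0$.

\emph{Case 1: $C_i\neq C_j$ for some $i,j$.} The nonzero vector $\te^i-\te^j$ has zero $(p+1)$th entry, so it is not parallel to $\bm d$. Let $\bm\chi$ be the unit vector along $\bm\Pi(\te^i-\te^j)$. Use \eqref{ift} with $\bm f=\pi^i\tau\bm\chi$ for agent $i$ and $\bm f=-\pi^j\tau\bm\chi$ for agent $j$. Then $\bm\Pi\bm p^i+\bm\Pi\bm p^j=0$, and \eqref{radial} gives
\[
(\vt^i)^T\bm p^i+(\vt^j)^T\bm p^j=\tau\|\bm\Pi(\te^i-\te^j)\|+O(\ep\tau+\tau^2).
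\]

\emph{Case 2: $\re C_i<0$ somewhere on the circle.} Take an $m$-dimensional space of real even $L^2$ functions supported where $\re C_i<0$. Truncate their Fourier series at a high order and shift the indices. For large $J$, this gives an $m$-dimensional space of filters on which $\mathcal E_i$ is negative definite. As $\dim\bm d^\perp=m-1$, the space contains $\bm\psi_-$ with $\bm T_i\bm\psi_-=0$ and $\mathcal E_i(\bm\psi_-)=-2$.

Put $t=\sqrt{\pi^i\tau}$. By the implicit function theorem, $\bm\Pi\bm f_i=0$ has a solution $\bm\psi=t\bm\psi_-+\bm T_i^+\bm x$ with $\bm x=O(t)$. By \eqref{lin}, in fact $\bm x=O(\ep t+t^2)$, so $-3t^2\leq\mathcal E_i(\bm\psi)\leq-t^2$. Now \eqref{radial} gives $\bm p^i=O(\ep\tau)$ and $(\vt^i)^T\bm p^i\geq\tau-O(\ep\tau)$.

In both cases (L) follows for small $\ep$ and $\tau$. The upper bounds follow from \eqref{radial}. \epf

We next describe a loop with zero reference. Let $\bm v\in\mathbb R^m$ have its three blocks filled with the values $1$, $A(1)/B(1)$ and $0$. Then $\bm d^T\bm v=P_{\bm d}(1)/B(1)=0$. Let $\bm Y_k$ be $\ph_k$ with the entry $u_k$ deleted.

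\begin{lemma}\label{burst}
There is a linear functional $s_k$ of $\bm Y_k$ with the following property. Given a small $\ep$ and a bound on the initial values of $\bm Z$ and $\bm\omega$, let $T$ be large enough. Suppose that an agent prescribes $\zeta=2\ep^{-2}$ during the $T$ steps before time $k_1$. Suppose that it then receives $y^*_{k+1}=0$ for $k_1\leq k<k_3$, where $k_3=\inf\{k\geq k_1:s_k<\ep^{-2}\}$. As long as its estimate $\rho_k(\bm d+\bm\xi_k)$ stays in $\cone$, we have $k_3>k_1$ and, for $k_1\leq k<k_3$,
\begin{gather}
\ph_k=s_k(\bm v+O(\ep)),\qquad e_{k+1}=s_k(1+O(\ep)),\qquad\|\ph_k\|\leq2\|\ph_{k-1}\|,\label{b1}\\
s_{k+1}/s_k=1-\kappa\,\bm v^T\bm\xi_k+O(\ep^2).\label{b2}
\end{gather}
If $k_3<\infty$, then $\bm Y_{k_3}=O(\ep^{-2})$. The constants do not depend on the initial bound.
\end{lemma}

\pf At $(\bm\xi,1/\rho)=(0,0)$ and without noise, the system \eqref{held} with $\zeta\equiv2\ep^{-2}$ has the constant solution $\ph=2\ep^{-2}\bm v$. The actual deviation from this solution obeys a contraction with input $O(\ep^{-1})$. Let $\hat{\bm v}$ be $\bm v$ without its $(p+1)$th entry. For large $T$ we obtain $\ph_{k_1-1}=2\ep^{-2}(\bm v+O(\ep))$ and $\bm Y_{k_1}=2\ep^{-2}(\hat{\bm v}+O(\ep))$.

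Put $\varsigma_k=\bm d^T\ph_k$, so that $\ph_k$ is a linear function of $(\bm Y_k,\varsigma_k)$. With zero reference,
\[
\bm Y_{k+1}=\bm F_0\bm Y_k+\bm G_0\varsigma_k+O(1),\qquad\det(\bm I-z\bm F_0)=P_{\bm d}(z)/P_{\bm d}(0).
\]
Thus $\bm F_0$ has the simple eigenvalue $1$, with eigenvector $\hat{\bm v}$, and its other eigenvalues lie in the open unit disk. Let $\bm a^T$ be the left eigenvector with $\bm a^T\hat{\bm v}=1$. Put $s_k=\bm a^T\bm Y_k$ and $\bm Y'_k=\bm Y_k-s_k\hat{\bm v}$. By \eqref{id1}, the transfer function from $\varsigma_k$ to $y_{k+1}$ is $B/P_{\bm d}$. Comparing residues at $z=1$ gives $\bm a^T\bm G_0=\kappa$. Hence, for a suitable norm and some $\lambda<1$,
\[
s_{k+1}=s_k+\kappa\varsigma_k+O(1),\qquad\|\bm Y'_{k+1}\|_*\leq\lambda\|\bm Y'_k\|_*+K(|\varsigma_k|+1).
\]
The control law says that $\varsigma_k=-\bm\xi_k^T\ph_k$, which is $O(\ep\|\bm Y_k\|)$.

Suppose that $s_k\geq\ep^{-2}$ and $\|\bm Y'_k\|_*\leq K_1\ep s_k$, where $K_1\ep\leq1$. Then $s_{k+1}=s_k(1+O(\ep))$ and $\|\bm Y'_{k+1}\|_*\leq(\lambda K_1+K)\ep s_k$. The last quantity is at most $K_1\ep s_{k+1}$ if $K_1$ is a large constant and $\ep$ is small. By induction, $\bm Y'_k=O(\ep s_k)$ for $k_1\leq k\leq k_3$. All the claims follow. \epf

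We can now state the main theorem.

\begin{theorem}\label{nec}
Let Assumptions \ref{a1}--\ref{a3} hold, and suppose that the CPR condition fails. Let $p_0\in(0,1)$, let $R_0$ be sufficiently large, and let $\|\hte^i_0-R_0\bm d\|\leq1$ for all $i$. Then there are admissible references and $c>0$ such that, with probability at least $p_0$, Algorithm \ref{alg} has both of the following properties.

(i) $\frac1k\sum_{j=1}^k(y^1_j)^2\geq\exp(c\sqrt{\log k})$ for infinitely many $k$.

(ii) For every $i$, $\|\hte^i_k\|\to\infty$, and $\hat b^i_k/b_1\geq c(1+\|\hte^i_k\|)$ for all $k$.
\end{theorem}

The proof is given in Appendix \ref{appB}. Together with Theorem \ref{suff}, it yields the exact condition.

\begin{corollary}\label{iff}
Under Assumptions \ref{a1}--\ref{a3}, there is $\mu_0>0$, depending only on $C_1,\dots,C_n$, such that for $\mu\leq\mu_0$ Algorithm \ref{alg} is globally stable if and only if the CPR condition holds.
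\end{corollary}

\begin{remark}
Property (ii) says that the estimated input gain has the correct sign and that the controller coefficients $\hte^i_k/\hat b^i_k$ are bounded. A safeguard against small values of $\hat b^i_k$ would never be activated. The estimates themselves diverge, which is what the projections in \cite{Praly,PLK} prevent by means of prior information.
\end{remark}

\begin{remark}
The noise in Theorem \ref{nec} is any noise satisfying Assumption \ref{a3}. Only the initial estimates and the references are designed. The references use the past of the network and knowledge of the plant. The theorem makes no claim about deterministic references.
\end{remark}

\section{Growth Rate of the Closed-Loop Signals}\label{s5}

For the single-agent tracker, the rate in Theorem \ref{nec} has the right order.

\begin{theorem}\label{rate}
Let Assumptions \ref{a2} and \ref{a3} hold, with $n=1$ and $0<\mu\leq1$. Take any initial estimate and any admissible reference. Almost surely on the event $\{\inf_k|\hat b_k|/(1+\|\hte_k\|)>0\}$, there is a finite $K$ such that
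\[
\frac1k\sum_{j=1}^k(y_j^2+u_j^2)\leq\exp\big(K\sqrt{\log k}\big),\qquad k\geq2.
\]
\end{theorem}

\pf On this event, \eqref{control} and \eqref{err0} give $\|\ph_k\|\leq K(1+\|\ph_{k-1}\|)$. Thus $r_k/r_{k-1}$ is bounded. Write $\upsilon_k=C_1(z)w_k$. By \eqref{err0}, $(\te^0-\hte_k)^T\ph_k=e_{k+1}-\upsilon_{k+1}$. Since $\mu\leq1$,
\[
\|\te^0-\hte_{k+1}\|^2-\|\te^0-\hte_k\|^2\leq-\frac{\mu}{r_k}\big(e_{k+1}^2-2e_{k+1}\upsilon_{k+1}\big)\leq\frac{\mu\upsilon_{k+1}^2}{r_k}.
\]
Lemma \ref{basic}(iii) now gives $\|\hte_k\|=O(\sqrt{\log k})$. Next,
\[
(\te^0)^T(\hte_{t+1}-\hte_s)=\mu\sum_{k=s}^t\frac{(y_{k+1}-\upsilon_{k+1})e_{k+1}}{r_k}\geq\mu\sum_{k=s}^t\frac{\zeta_{k+1}^2/2-K}{r_k},
\]
because both factors differ from $\zeta_{k+1}$ by bounded amounts. Lemma \ref{growth} applies with $\beta_t=K\sqrt{\log(t+1)}$. \epf

\section{Two Examples}\label{s6}

\begin{example}
Take one agent with $y_{k+1}=u_k+(1+\varrho z)^2w_{k+1}$, where $|\varrho|<1$, $p=l=2$ and $q=1$. The largest argument of $(1+\varrho e^{\mathrm i\omega})^2$ is $2\arcsin|\varrho|$. By Corollary \ref{iff}, the SG tracker with a small step size is globally stable exactly when $|\varrho|\leq1/\sqrt2$. The threshold occurs although the plant has no dynamics other than a delay.
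\end{example}

\begin{example}
Take two connected agents with $p=q=l=1$ and
\[
y^1_{k+1}=u^1_k+w^1_{k+1},\qquad y^2_{k+1}=u^2_k+w^2_{k+1}+\varrho w^2_k,\qquad0<|\varrho|<1.
\]
Let $\mu\leq(1-|\varrho|)/4$, so that \eqref{mu} holds. By Theorem \ref{suff}, each agent is stable and optimal when it works alone, and both are stable and optimal under the projected tracker. By Theorem \ref{nec}, Algorithm \ref{alg} is not globally stable, however small $|\varrho|$, $\mu$ and $\nu$ are.
\end{example}

\section{Concluding Remarks}\label{s7}

For coprime minimum-phase ARMAX plants with bounded i.i.d.\ innovations and a small step size, we have determined exactly when the distributed SG tracker is stable for all initial estimates and bounded causal references. Positivity of the noise polynomial is needed for stability itself. In a network the polynomials must also agree, a requirement that the projected tracker avoids. We do not know whether the CPR condition remains necessary when the references are deterministic or the innovations are Gaussian. Optimality in the boundary case $\min\re C=0$, and the exact range of stable step sizes, are also left open.

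\appendices

\section{Proof of Theorem \ref{suff}}\label{appA}

In both cases of the theorem, $\bm M_k$ is $\F_k$-measurable, satisfies $0\leq\bm M_k\leq\bm I$, and annihilates both $\col(\te^i)$ and $\col(\te^0,\dots,\te^0)$. No other property of $\bm M_k$ is used. In line with Remark \ref{zero}, the processes are stopped if some $\hat b^i_k$ vanishes.

\textbf{Step 1: A Lyapunov function.} Let $\TT_k=\col(\te^i-\hte^i_k)$. Then $\TT_{k+1}=\TT_k-\bm M_k\TT_k-\mu\bm g_k$. Since $\bm M_k^2\leq\bm M_k$,
\[
\|\TT_{k+1}\|^2\leq\|\TT_k\|^2-2\mu\TT_k^T\bm g_k+2\mu^2\|\bm g_k\|^2.
\]
With $D_i$ and $S^i_k$ from Lemma \ref{storage}, put
\[
V_k=\|\TT_k\|^2+2\mu\sum_i\frac{S^i_k}{r^i_{k-1}},\qquad U^i_k=\frac{(D_i(z)\zeta^i_{k+1})^2}{r^i_k}+S^i_k\Big(\frac1{r^i_{k-1}}-\frac1{r^i_k}\Big).
\]
Since $1/r^i_{k-1}-1/r^i_k\geq h^i_k/r^i_k$, we have $\sum_kh^i_k/r^i_k\leq1$. For the same reason, \eqref{st2} gives $h^i_k(\zeta^i_{k+1})^2/r^i_k\leq2U^i_k/D_i(0)^2$. By \eqref{err}, \eqref{st1} and \eqref{mu},
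\[
E(V_{k+1}|\F_k)\leq V_k-\mu\sum_iU^i_k+2\mu^2\sum_i\sigma_i^2\frac{h^i_k}{r^i_k}.
\]
By Lemma \ref{tools}(i), $V_k$ is bounded and $\sum_kU^i_k<\infty$ a.s. In particular,
\begin{equation}\label{A1}
\sup_k\|\HT_k\|<\infty,\qquad\sum_k\frac{(D_i(z)\zeta^i_{k+1})^2}{r^i_k}<\infty,\qquad\sum_kh^i_k\frac{(\zeta^i_{k+1})^2}{r^i_k}<\infty.
\end{equation}
By \eqref{st1} and summation by parts, $\sum_k\zeta^i_{k+1}C_i(z)\zeta^i_{k+1}/r^i_k$ has bounded partial sums. From now on, constants may depend on the path.

The plant equation gives $\|\ph^i_k\|^2\leq K((\zeta^i_{k+1})^2+r^i_{k-1})$. If $r^i_k/r^i_{k-1}\to\infty$ along a subsequence, then $h^i_k\to1$ and $(\zeta^i_{k+1})^2/r^i_k$ is eventually bounded below along it. This contradicts \eqref{A1}. Hence $r^i_k/r^i_{k-1}$ is bounded.

\textbf{Step 2: Correlation with past noise.} Fix $i$ and omit it. We show that, for $1\leq j\leq l$ and every $\eta>0$,
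\begin{equation}\label{A2}
\Big|\sum_{k=s}^t\frac{\zeta_{k+1}w_{k+1-j}}{r_k}\Big|\leq\eta\sum_{k=s}^t\frac1{r_k}+K_\eta\qquad\text{for all }s\leq t.
\end{equation}
Since $D(0)\neq0$, repeated substitution gives $\zeta_{k+1}=\zeta''_k+\zeta'_k$. Here $\zeta''_k$ is a fixed linear combination of $D(z)\zeta_{k+1},\dots,D(z)\zeta_{k+2-j}$, and $\zeta'_k$ is a fixed linear combination of $\zeta_{k+1-j},\dots,\zeta_{k+2-j-l}$. By \eqref{A1}, $\sum_k(\zeta''_k)^2/r_k<\infty$. So the part containing $\zeta''_k$ satisfies \eqref{A2}, by Young's inequality.

The variable $\zeta'_k$ is $\F_{k-j}$-measurable. By \eqref{err0}, $|\zeta_{k+1}|\leq K(1+\|\ph_k\|)$. Therefore $|\zeta'_k|\leq K\sqrt{r_{k-j}}$ and, using Lemma \ref{basic}(iii), $\sum_k(\zeta'_k/r_{k-j})^2<\infty$. Hence the martingale $\sum_k\zeta'_kw_{k+1-j}/r_{k-j}$ converges. Replacing $r_{k-j}$ by $r_k$ changes its sums by at most
\[
K\sum_k\sqrt{r_{k-j}}\Big(\frac1{r_{k-j}}-\frac1{r_k}\Big)\leq2K\sum_k\big(r_{k-j}^{-1/2}-r_k^{-1/2}\big)<\infty.
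\]
This proves \eqref{A2}.

\textbf{Step 3: Stability and optimality.} The bounded sequence $\sum_i(\te^i-\te^0)^T\hte^i_k$ is not affected by $\bm M_k$. By \eqref{err0}, its increment is
\[
\mu\sum_i\frac1{r^i_k}\Big[(\te^i-\te^0)^T\ph^i_kw^i_{k+1}+\zeta^i_{k+1}C_i(z)\zeta^i_{k+1}-(\zeta^i_{k+1})^2+\zeta^i_{k+1}(C_i(z)-1)w^i_{k+1}\Big].
\]
The first term gives a convergent martingale, and the second has bounded partial sums. We apply \eqref{A2} and Lemma \ref{basic}(iii) to the last term. For every $\eta>0$, this yields
\[
\sum_i\sum_{k=s}^t\frac{(\zeta^i_{k+1})^2}{r^i_k}\leq\eta\log\frac ts+K_\eta,\qquad1\leq s\leq t.
\]
Lemma \ref{growth} gives $r^i_k=O(k)$, which implies \eqref{stable}.

If $\re C_i>0$ on the circle, then $D_i$ is stable. By \eqref{A1} and the monotonicity of $r^i_k$, we get $\sum_k(\zeta^i_{k+1})^2/r^i_k<\infty$. Optimality follows from $r^i_k=O(k)$ and Kronecker's lemma. \epf

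\section{Proof of Theorem \ref{nec}}\label{appB}

We choose small $\tau$ and $\ep$, then large $\Lambda$ and $k_0$, and finally a large $R_0$. Put $\eta=\ep/8$, $\bar{\bm v}=\bm v/\|\bm v\|$ and $r^*_k=\max_ir^i_k$. The constants $c_1$, $K_1$ and those in $O(\ep)$ and $O(\ep^2)$ do not depend on these choices. Other constants may depend on $\tau$, $\ep$ and $\Lambda$, but not on $k_0$, $R_0$ or the stage.

\textbf{Step 1: Construction of the references.} Until time $k_0$, all agents prescribe $\zeta=0$. Then come the stages $R=R_0,2R_0,4R_0,\dots$, each with four phases.

The first two phases consist of blocks. A block starting at time $k$ has length $N=\lceil\sqrt k\rceil$, and we put $\Delta=N/r^*_k$. During the block, agent $i$ prescribes \eqref{filter}. Its filter is taken from Lemma \ref{vel} with $\vt^i=\hte^i_k$ and $\pi^i=r^i_k/r^*_k$.

\emph{Phase 1.} Use (L), until $\bm d^T\bte\geq2R$ at the end of a block.

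\emph{Phase 2.} Let $\bm\chi$ point from the value of $\bm\Pi\bte$ at the start of this phase to $-2R\eta\bar{\bm v}$. Use (T), until the sum of $\mu\tau\Delta$ over the phase reaches the distance between these two points.

\emph{Phase 3.} Agent 1 prescribes $\zeta=2\ep^{-2}$ for $T$ steps, ending at time $k_1$. The other agents prescribe $\zeta=0$.

\emph{Phase 4.} Agent 1 receives the zero reference until the time $k_3$ of Lemma \ref{burst}. The other agents prescribe $\zeta=0$.

If an estimate ever leaves $\cone$, all references are zero from then on. Before that time, every Phase 4 that ends does so with $\bm Y_{k_3}=O(\ep^{-2})$. By Lemma \ref{hold}, all signals of an agent are therefore bounded by a deterministic constant whenever it prescribes $\zeta$. This constant determines $T$, and it shows that the references are admissible.

\textbf{Step 2: An event of high probability.} For a block starting at $k$, let $\ph^{i\flat}_j$ and $e^{i\flat}_{j+1}$ be generated by \eqref{held} and \eqref{filter} from the actual state at time $k$, with the estimate frozen at $\hte^i_k$. Let $\Omega_0$ be the event on which the following hold for all $i$.

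(a) $\|\sum_{j\leq k}\ph^i_jw^i_{j+1}/r^i_j\|\leq\Lambda$ for all $k$.

(b) $r^i_k\geq ck$ and $\sum_{j=k}^{k+N-1}\|\ph^i_j\|^2\geq cN$ for all $k\geq k_0$, where $N=\lceil\sqrt k\rceil$ and $c$ is from Lemma \ref{basic}(iii).

(c) $\|\sum_{j=k}^{k+N-1}\ph^{i\flat}_je^{i\flat}_{j+1}-N\bm f_i(\hte^i_k,\bm\psi^i)\|\leq N^{3/4}$ for every block.

By Doob's inequality, (a) fails with probability at most $\sum_i\sigma_i^2/\Lambda^2$. Lemma \ref{basic}(iii) controls (b). Given $\F_k$, the sum in (c) is a function of $N$ independent noise variables. Since \eqref{held} is a contraction with bounded signals, this function has bounded differences, and its conditional mean is within a constant of $N\bm f_i$. By Lemma \ref{tools}(ii), the probability that a block starts at $k$ and violates (c) is at most $K\exp(-ck^{1/4})$. Thus $P(\Omega_0)\geq p_0$ for large $\Lambda$ and $k_0$, uniformly in $R_0$. We work on $\Omega_0$ from now on.

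We prove by induction that every stage ends, and that stage $R$ starts with
\begin{equation}\label{inv}
\|\bte-R\bm d\|\leq3\eta R,\qquad\|\bm\delta\|\leq\sqrt R.
\end{equation}
Up to time $k_0$, all estimates stay within $K(1+k_0)$ of $R_0\bm d$. So \eqref{inv} holds for the first stage if $R_0$ is large. Within a stage we argue as long as all estimates lie in $\cone$, $\|\bm\delta\|\leq2\sqrt R$ and $R/2\leq\|\bte\|\leq3R$. The bounds obtained below keep these quantities strictly inside their ranges, so they apply to the whole stage.

\textbf{Step 3: Motion during one block.} In a block starting at $k$, both $\|\bm g_j\|$ and $\|\bm M_j\|$ are at most $K/k$. Each estimate therefore moves by at most $K(1+\|\bm\delta_k\|)N/k$, and its coordinates $(\bm\xi,1/\rho)$ move by at most $KN/k$. Lemma \ref{hold} gives $\|\ph^i_j-\ph^{i\flat}_j\|\leq KN/k$. Also $e^i_{j+1}=e^{i\flat}_{j+1}$ and $|1/r^i_j-1/r^i_k|\leq KN/k^2$. By (c),
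\[
\Big\|\sum_{j=k}^{k+N-1}\bm g^i_j-\Delta\bm p^i\Big\|\leq Kk^{-5/8}.
\]
Products of the factors $\bm I-\bm M_j$ within the block differ from $\bm I$ by at most $KN/k$. For large $k_0$ we have $r^*_{k+N}\leq2r^*_k$, so (b) gives $\sum_{j=k}^{k+N-1}h_j\geq c\Delta/2$. By \eqref{matrix} and Lemma \ref{basic}(i),
\begin{gather}
\Big\|\bte_{k+N}-\bte_k-\frac{\mu\Delta}n\sum_i\bm p^i\Big\|\leq\varpi_k,\label{B1}\\
\|\bm\delta_{k+N}\|\leq(1-c_1\Delta)\|\bm\delta_k\|+K_1\tau\Delta+\varpi_k,\label{B2}
\end{gather}
where $\varpi_k=Kk^{-5/8}$. The sum of $\varpi_k$ over all blocks is at most $K\sum_{j\geq k_0}j^{-9/8}$. This is at most $1$ for large $k_0$.

By \eqref{inv} and \eqref{B2}, $\|\bm\delta\|\leq\sqrt R+2$ throughout Phases 1 and 2. Summing \eqref{B2} over consecutive blocks of these phases gives
\begin{equation}\label{B3}
c_1\sum\Delta\|\bm\delta_k\|\leq\sqrt R+3+K_1\tau\sum\Delta.
\end{equation}

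\textbf{Step 4: Lengthening and turning.} In Phase 1, \eqref{B1} and (L) show that $\bm\Pi\bte$ changes by at most $1$ between block ends. Moreover,
\[
\bte_k^T\sum_i\bm p^i\geq\tau\big(c_*-nK_*\|\bm\delta_k\|\big).
\]
We use \eqref{B1} and the inequality $\|\bte+\bm x\|\geq\|\bte\|+\bte^T\bm x/\|\bte\|$. Over any initial segment of blocks, $\|\bte\|$ increases by at least
\[
\frac{\mu\tau}{nR}\Big(\frac{c_*}3\sum\Delta-2nK_*\sum\Delta\|\bm\delta_k\|\Big)-1.
\]
Choose $\tau$ so that $2nK_*K_1\tau/c_1\leq c_*/6$. By \eqref{B3}, the increase is at least $(c/R)\sum\Delta-2$ for large $R$. If the phase never ended, $r^*_k$ would grow at most linearly and $\sum\Delta$ would diverge. Hence Phase 1 ends, with $\sum\Delta\leq KR^2$. At its end,
\[
2R\leq\bm d^T\bte\leq2R+1,\qquad\|\bm\Pi\bte\|\leq3\eta R+1.
\]

For the same reason Phase 2 ends, and it has $\sum\Delta\leq KR$. By \eqref{B1} and (T), $\bm\Pi\bte$ follows the segment to $-2R\eta\bar{\bm v}$ up to a bounded error. We also have $|\bte_k^T\bm p^i|\leq K_*\tau(1+\|\bm\delta_k\|)$. So one block changes $\|\bte\|$ by at most $K\Delta(1+\|\bm\delta_k\|)/R+K\varpi_k$, and by \eqref{B3} the total change is bounded. Thus $\|\bte\|=2R(1+O(\ep^2))$ throughout Phase 2.

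In Phase 3, $\bte$ moves by a bounded amount and $\|\bm\delta\|$ increases by a bounded amount. For large $R$ we conclude that
\begin{equation}\label{B4}
\bte_{k_1}=2R\big(\bm d-\eta\bar{\bm v}+O(\ep^2)\big),\qquad\|\bm\delta_{k_1}\|\leq\sqrt R+K.
\end{equation}

\textbf{Step 5: The burst.} In Phase 4, \eqref{b1} gives $\bm g^1_k=h^1_k(\bm v/\|\bm v\|^2+O(\ep))$. For the other agents, $e^i_{k+1}=w^i_{k+1}$. By (a), the vector
\[
\bm m_k=\mu\sum_{j=k_1}^{k-1}\col(\bm0,\bm g^2_j,\dots,\bm g^n_j)
\]
is bounded by a constant. Let $\bm\delta'_k$ be the disagreement part of $\HT_k-\bm m_k$. Since $\|\bm M_k\bm m_k\|+\mu\|\bm g^1_k\|\leq Kh_k$, Lemma \ref{basic}(i) gives
\[
\|\bm\delta'_{k+1}\|\leq(1-c_0h_k)\|\bm\delta'_k\|+Kh_k.
\]
Hence $\|\bm\delta_k\|\leq\sqrt R+K$ throughout the phase.

Put $\Gamma_k=\sum_{j=k_1}^{k-1}h^1_j$ and $x_k=-\eta+\mu\Gamma_k/(2nR\|\bm v\|)$. The sequence $x_k$ is nondecreasing, with increments at most $K/R$. As long as $x_k\leq2\eta$, \eqref{B4} shows that $\bte_k$ and all $\hte^i_k$ are of the form $2R(\bm d+x_k\bar{\bm v}+O(\ep^2))$. By \eqref{b2},
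\begin{equation}\label{B5}
s_{k+1}/s_k=1-\kappa\|\bm v\|x_k+O(\ep^2).
\end{equation}
For small $\ep$, $s_k$ grows geometrically while $x_k\leq-\eta/2$, and decays geometrically once $x_k\geq\eta$.

Suppose that $x$ first reaches $\eta$ at a time $k<k_3$. Since $r^1_k\geq cs_k^2$, the remaining increase of $\Gamma$ is at most $K\sum_{k\leq j<k_3}s_j^2/s_k^2\leq K$. So $x$ stays below $2\eta$ for large $R$, and $\Gamma_k\leq KR$ throughout the phase.

By \eqref{b1}, $h^1_k\leq4/5$. Hence $h^1_k\leq\log(r^1_k/r^1_{k-1})\leq3h^1_k$, and
\begin{equation}\label{B6}
\Gamma_k\leq\log\big(r^1_{k-1}/r^1_{k_1-1}\big)\leq3\Gamma_k.
\end{equation}
Since $r^1_k\to\infty$ by (b), the phase must end. At its end, $|x_k|\leq2\eta$ and $\|\bm\delta_k\|\leq\sqrt R+K\leq\sqrt{2R}$. Thus \eqref{inv} holds with $2R$ in place of $R$, and the induction is complete. All estimates stay in $\cone$ and their norms tend to infinity. With Lemma \ref{dir}(i), this proves (ii).

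\textbf{Step 6: Size of the burst.} The agents $i\geq2$ have bounded signals. By (b), $r^*_k\leq Kr^1_k$ for $k\geq k_0$, so $\log r^1_k$ increases by at most $K\Delta$ in a block. By Step 4 and \eqref{B6}, it increases by at most $KR^2$ in stage $R$. Summing over the stages and using (b), we obtain
\begin{equation}\label{B7}
\log r^1_k\leq KR^2\quad\text{and}\quad\log k\leq KR^2\qquad\text{throughout stage }R.
\end{equation}

By \eqref{B5}, Phase 4 cannot end before the first time $k_2$ at which $x_k>-\eta/2$. At that time $\Gamma_{k_2}\geq cR$. Since $s_k$ grows geometrically on $[k_1,k_2]$, \eqref{B7} gives $k_2-k_1\leq KR^2$. By \eqref{B6} and (b),
\[
\frac{r^1_{k_2-1}}{k_2}\geq\frac{c(k_1-1)e^{cR}}{k_1+KR^2}\geq e^{cR/2}
\]
for large $R$. By \eqref{B7}, $R\geq c\sqrt{\log k_2}$. By Lemma \ref{basic}(ii), $r^1_{k_2-1}\leq K(k_2+\sum_{j\leq k_2}(y^1_j)^2)$. Hence (i) holds at the time $k_2$ of every sufficiently late stage. \epf

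\end{document}
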